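# Collaborative Learning with Different Partners at Different Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Given bounds on the divergences between clients, the standard way to collaborate is to assign one weight to each client and minimize the weighted empirical risk. We determine how well any learner can do with this information. We find each client's minimax excess risk, up to logarithmic factors, in two settings: every nondegenerate bounded class under the absolute loss, given total variation or KL bounds; and every nondegenerate binary class under the 0–1 loss, given KL bounds and the client's marginal. The optimal learner estimates coarse features of a model from close partners and fine features from distant ones. For some natural classes, every weight vector fixed before seeing the data is polynomially worse, and the optimal learner can do as well, up to logarithms, as if all clients were identical. In the first setting, if each client has $m$ examples, partners can be detected without any knowledge of the divergences at an additive cost $\tilde O(m^{-1/2})$.

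## 1 Introduction

A client with little data can borrow examples from other clients, at the price of a bias. Ding & Wang (2022) balance the two effects for classes of VC dimension $d$. They bound the excess risk of weighted empirical risk minimization (ERM), minimize the bound in closed form, and group clients with similar weights so that they can share a model. Their solution is a water-filling rule: a client uses everyone whose distance is below a level $\zeta_i(d)$. The distance is an integral probability metric (IPM), which their experiments replace by an upper bound computed from the symmetrized KL divergence.

This approach, like most theory of learning from several sources, presumes that a client has one set of partners. We show that the presumption can be costly. A KL bound controls total variation, so a partner at distance $\rho$ biases a feature of amplitude $s$ by only $O(s\rho)$. Fine features are numerous and need much data, but they tolerate distant partners. Coarse features need close partners, but they are few. Passing to the IPM discards this distinction.

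Our main result is that the right balance is struck separately at each scale. Under the absolute loss, the minimax excess risk of client $i$ is, up to logarithms,
$$\sup_s\ s\,\zeta_i(\mathrm{fat}(s)),\qquad\text{or equivalently}\qquad \max_n\ R(n)\,\zeta_i(n).$$
Here $\mathrm{fat}$ is the fat-shattering dimension and $R$ is the ordinary single-client learning curve. A parallel formula holds for the 0–1 loss with a known marginal.

For example, take Lipschitz models in dimension $p\ge3$, with $M$ examples spread over a fine $q$-dimensional grid of clients. Up to logarithms, weighted ERM with fixed weights cannot beat $M^{-1/(p+q)}$, while the minimax rate is $M^{-1/\max(p,q+2)}$. When $p\ge q+2$, this is the rate for identical clients. Since divergences are hard to estimate, we also show how to detect the partners for each scale from equal-sized samples alone. All our results are statistical; we do not claim computational efficiency.

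## 2 Related Work

Crammer et al. (2008), Ben-David et al. (2010) and Konstantinov & Lampert (2019) bound the risk of pooled or weighted ERM. Ding & Wang (2022) is our starting point. Water-filling weights also appear in nearest-neighbor regression (Anava & Levy, 2016). Hanneke & Kpotufe (2022) and Even et al. (2022) prove that one well-chosen pool of sources is rate optimal in their models, for VC classes and for stochastic convex optimization respectively. Fermanian et al. (2026) learn one weight vector from data using kernel mean embeddings.

Gains over using either source or target alone are known in particular nonparametric models (Cai & Pu, 2024; Zamolodtchikov, 2026). Chen & Feng (2026) exhibit limits of reweighting in a transfer classification model. Rates with separate covariate and response terms occur in conditional distribution estimation (Tang et al., 2025). We know of no earlier characterization for general classes, sample sizes and divergence bounds.

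Our tools are classical. We use chaining (Dudley, 1967), with a different sample for each level as in multilevel Monte Carlo (Giles, 2008). Lemma 2 is the counting argument of Alon et al. (1997), stated for a two-value notion of shattering in the spirit of Simon (1997). Partner detection combines filtering against a small trusted sample (Charikar et al., 2017), reuse of a holdout set until it first reports a violation (Dwork et al., 2015), and the method of Lepski (1990).

## 3 Preliminaries

Client $C_j$, $j\in[N]$, holds $m_j\ge2$ examples from a distribution $\mathcal D_j$ on $\mathcal X\times\mathcal Y$. All examples are independent, and $M=\sum_jm_j$. For a loss $l$, let $\mathcal L_j(h)$ be the risk under $\mathcal D_j$. The excess risk of a predictor $f$ on $C_i$ is $\mathcal L_i(f)-\inf_{h\in\mathcal H}\mathcal L_i(h)$. We write $\mathcal D_j\varphi$ for the mean of $\varphi$ and make the usual measurability assumptions. The letters $c,C$ denote positive absolute constants.

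The side information is a pseudometric $\rho$ on the clients, together with one of two promises:

- **(TV)** $\mathrm{TV}(\mathcal D_j,\mathcal D_k)\le\rho_{jk}$ for all $j,k$.
- **(KL)** $\frac12\mathrm{KL}(\mathcal D_j\|\mathcal D_k)+\frac12\mathrm{KL}(\mathcal D_k\|\mathcal D_j)\le2\rho_{jk}^2$ for all $j,k$.

By Pinsker's inequality, (KL) implies (TV). Both are stronger than an IPM bound, and (KL) is the information used in the experiments of Ding & Wang. The *minimax risk* of $C_i$ is the smallest worst-case expected excess risk under the promise. Learners see all samples and may output predictors outside $\mathcal H$.

For $D>0$, define $z>0$ and a weight vector $\boldsymbol\alpha^{i,D}$ in the simplex $\Delta^N$ by
$$\sum_jm_j(z-\rho_{ij})_+^2=D,\qquad \alpha_j^{i,D}\propto m_j(z-\rho_{ij})_+.\tag{1}$$
The *water level* is $\zeta_i(D)=\min\{1,z\}$, with $\zeta_i(\infty)=1$. The next lemma is essentially Theorem 2 of Ding & Wang.

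**Lemma 1.** *We have $z=\min_{\boldsymbol\alpha\in\Delta^N}\big\{\sum_j\alpha_j\rho_{ij}+(D\sum_j\alpha_j^2/m_j)^{1/2}\big\}$, and the minimum is attained at $\boldsymbol\alpha^{i,D}$.*

Indeed, $z-\sum_j\alpha_j\rho_{ij}\le\sum_j\alpha_j(z-\rho_{ij})_+\le(D\sum_j\alpha_j^2/m_j)^{1/2}$, with equality at $\boldsymbol\alpha^{i,D}$. It follows that $\zeta_i$ is nondecreasing and
$$\zeta_i(aD)\le\sqrt a\,\zeta_i(D)\quad(a\ge1),\qquad \zeta_i(D)\ge\min\{1,\sqrt{D/M}\}.\tag{2}$$

## 4 Our Work

Let $\mathcal H\subseteq[0,1]^{\mathcal X}$. Recall that $\mathrm{fat}(s)$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and thresholds $\tau_k$ with the following property: for every $\sigma\in\{\pm1\}^n$, some $h\in\mathcal H$ has $\sigma_k(h(x_k)-\tau_k)\ge s$ for all $k$. We call $\mathcal H$ *nondegenerate* if two of its members differ by at least $1/2$ at some point, that is, if $\mathrm{fat}(1/4)\ge1$. Put
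$$\Psi_i=\sup_{0<s\le1/4}s\,\zeta_i(\mathrm{fat}(s)).$$

**Theorem 1.** *Let $\mathcal H$ be nondegenerate, $\mathcal Y=[0,1]$ and $l(a,y)=|a-y|$. Under either (TV) or (KL), the minimax risk $\mathcal R_i$ of $C_i$ satisfies*
$$\frac{c\,\Psi_i}{\log M}\le\mathcal R_i\le C\,\Psi_i\log^2M.$$
*Moreover, for any $[0,1]$-valued loss that is 1-Lipschitz in the prediction, with probability at least $1-1/M$ Algorithm 1 gives every client $C_i$ a model in $\mathcal H$ with excess risk at most $C\Psi_i\log^2M$.*

The proof is in Appendix A. For a binary class of VC dimension $d$ we have $\Psi_i=\zeta_i(d)/4$. The water-filling bound of Ding & Wang is therefore optimal up to logarithms in that case. In general, the class matters only through its ordinary learning curve.

**Corollary 1.** *In the setting of Theorem 1, let $R(n)$ be the minimax risk of a lone client with $n$ examples. Then $\mathcal R_i$ and $\max_{2\le n\le M}R(n)\zeta_i(n)$ agree up to a factor $C\log^3M$.*

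---

**Algorithm 1** Multiscale collaboration for client $C_i$

1. Split each sample into two parts of size $\lfloor m_j/2\rfloor$. Set $T=\lceil\log_2M\rceil$ and $s_t=5\cdot2^{-t-1}$.
2. For $t=1,\dots,T$, take a maximal $V_t\subseteq\mathcal H$ whose members pairwise differ by at least $s_t$ somewhere on the pooled first parts. For each $h$, choose $\pi_th\in V_t$ within $s_t$ of $h$ on those points.
3. Let $\varphi_t^h(x,y)$ be $l(\pi_th(x),y)-l(\pi_{t-1}h(x),y)$, clipped to $[-15s_t,15s_t]$. For $t=1$ omit the subtracted term. Put $\Phi_t=\{\varphi_t^h:h\in\mathcal H\}$ and $D_t=\log|\Phi_t|+4\log M$.
4. For $\varphi\in\Phi_t$, let $\hat\mu_t(\varphi)$ be the average of the clients' second-part means of $\varphi$, with weights $\boldsymbol\alpha^{i,D_t}$.
5. Return a minimizer over $\mathcal H$ of $\sum_t\hat\mu_t(\varphi_t^h)$.

---

The number of groups that the clients need also depends on the scale. Suppose $\Psi_j\le\epsilon$ for all $j$. A client may borrow $\hat\mu_t$ from any client within distance $\epsilon/s_t$, since this adds at most $30\epsilon$ to the error at level $t$. Level $t$ thus needs only as many weight vectors as there are balls in a cover of radius $\epsilon/s_t$. Levels with $s_t\le\epsilon$ need just one.

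### 4.1 Collaboration with the 0–1 Loss

For binary classes, scales appear once the marginal is fixed. Let $\mu$ be a distribution on $\mathcal X$. Let $E(s)$ be the logarithm of the largest size of a subset of $\mathcal H$ whose members pairwise satisfy $\mu(h\ne h')>s^2$. Put
$$\Psi_i^\mu=\sup_{0<s\le1/2}s\,\min\{s,\ \zeta_i(E(s))\}.$$

**Theorem 2.** *Let $\mathcal H$ be a binary class that is nondegenerate in the sense that $E(1/2)>0$. Assume (KL), and that $\mathcal D_i$ is known to have marginal $\mu$. Under the 0–1 loss, the minimax risk $\mathcal R_i^\mu$ of $C_i$ satisfies*
$$\frac{c\,\Psi_i^\mu}{\sqrt{\log M}}\le\mathcal R_i^\mu\le C\,\Psi_i^\mu\log^{3/2}M.$$

The proof is in Appendix B. The other clients may have different marginals. The fine features are now decisions on rare regions of the input space.

### 4.2 Collaboration with a Single Weight Vector

Fix an integer $p\ge3$ and consider two problems.

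- **Lipschitz regression.** The class consists of the 1-Lipschitz maps from $[0,1]^p$, with the Euclidean norm, to $[0,1]$. The loss is the absolute loss.
- **Long-tailed classification.** The class consists of all binary functions on $\{1,2,\dots\}$, the marginal is $\mu(x)\propto x^{-p/(p-1)}$, and the loss is the 0–1 loss.

Let $M_i(r)=\sum_{j:\rho_{ij}\le r}m_j$.

**Theorem 3.** *Suppose $\rho\le1$. In either problem, for every $\boldsymbol\alpha\in\Delta^N$ there are distributions satisfying (KL) on which $\boldsymbol\alpha$-weighted ERM, with any tie-breaking, has expected excess risk on $C_i$ at least*
$$\frac{c_p}{\log^2M}\ \min_{r\ge0}\big\{r+M_i(r)^{-1/p}\big\},$$
*where $c_p>0$ depends only on $p$.*

The proof is in Appendix C. Theorem 3 bounds the actual risk of weighted ERM, so no sharper analysis can avoid it. It covers all weights computed from $\rho$ and the sample sizes, including the personalized and group-averaged weights of Ding & Wang. It does not cover weights that depend on the data.

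### 4.3 Collaboration with Unknown Divergences

Algorithm 1 uses $\rho$ only in step 4, where it estimates the means of a finite family. Algorithm 2 replaces that step when all $m_j=m$. It is applied to each $\Phi_t$ after an affine rescaling to $[0,1]$.

---

**Algorithm 2** Detecting the partners of $C_i$ for a finite family $\Phi$

Put $D=\log|\Phi|+4\log M$ and $Q=1+\lfloor\log_{4/3}N\rfloor$. Each client uses half of its second part for training means $\hat\theta_j$ and splits the rest into $2Q$ equal folds. Let $\hat\theta_A$ be the average of $\hat\theta_j$ over $j\in A$. For each $n\in[N]$, set $\eta_n=C_0\big(\sqrt{D/(nm)}+\log M/\sqrt m\big)$ with $C_0$ a large constant. Start from $P=[N]$ and run rounds as follows, each with two new folds.

1. Let $\mu_n(\varphi)$ be a median of $\{\hat\theta_j(\varphi):j\in P\}$. Set $U=P$.
2. Seek $\varphi\in\Phi$ and $A\subseteq U$ with $|A|=n$ and $|\hat\theta_A(\varphi)-\mu_n(\varphi)|>12\eta_n$. If there are none, return $\mu_n$.
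3. Suppose the first-fold mean of $\varphi$ at $C_i$ is within $7\eta_n$ of $\mu_n(\varphi)$. Delete from $U$ every client whose first-fold mean is more than $10\eta_n$ from $\mu_n(\varphi)$, and go to step 2.
4. Otherwise keep in $P$ only the clients whose second-fold mean of $\varphi$ is within $3\eta_n$ of that of $C_i$. Start a new round.

If a run exceeds $Q$ rounds, or $N+1$ searches in one round, set $\mu_n=0$. Finally, for each $\varphi$, intersect the intervals $\mu_n(\varphi)\pm14\eta_n$ for $n=1,2,\dots$ as long as the intersection is nonempty. Return a point of the last nonempty intersection, clipped to $[0,1]$.

---

**Theorem 4.** *Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be nondegenerate, let the loss be $[0,1]$-valued and 1-Lipschitz, and let all $m_j=m$. For arbitrary distributions, define $\Psi_i$ from the true distances $\rho_{jk}=\mathrm{TV}(\mathcal D_j,\mathcal D_k)$. With probability at least $1-1/M$, Algorithms 1 and 2 together give every client $C_i$ excess risk at most*
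$$C\Big(\Psi_i\log^2M+\frac{\log M}{\sqrt m}\Big).$$

The proof is in Appendix D, which also shows that a term of order $m^{-1/2}$ is necessary. This extra cost does not depend on the complexity of $\mathcal H$.

## 5 Examples

In this section constants may depend on $p$ and $q$. For Lipschitz regression, $\mathrm{fat}(s)\asymp s^{-p}$ by a packing of the cube. For long-tailed classification, $E(s)\asymp s^{-2(p-1)}$. The upper bound follows by discarding a tail of mass $s^2$, and the lower bound by placing a Varshamov–Gilbert code on a block $[x,2x]$.

**A grid of clients.** Place the clients on a regular grid in $[0,1]^q$, and let $\rho$ be the sup-distance. Give each client $m\le M^{2/(q+2)}$ examples. Then $M_i(r)\asymp m+Mr^q$ for $r\le1$, and (1) gives $\zeta_i(D)\asymp\min\{1,(D/M)^{1/(q+2)}\}$ for $D\ge\log2$. Theorems 1–3 yield the following rates, up to logarithms.

| Problem | Identical clients | Minimax risk | Lower bound for weighted ERM |
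|---|---|---|---|
| Lipschitz regression | $M^{-1/p}$ | $M^{-1/\max(p,\,q+2)}$ | $M^{-1/(p+q)}$ |
| Long-tailed classification | $M^{-1/p}$ | $M^{-1/\max(p+q/2,\,q+2)}$ | $M^{-1/(p+q)}$ |

The gap is polynomial for all $p\ge3$ and $q\ge1$. In the first row, suppose $p\ge q+2$ and $m\ge M^{2/p}$. Theorem 4 then gives every client the rate for identical clients, although the learner is told nothing about the grid.

**One large partner.** In Lipschitz regression, let $C_i$ have $m$ examples and one partner at distance $r\in[m^{-1/2},1]$. If the partner's sample is large enough, the minimax rate is $r^{1-2/p}m^{-1/p}$ up to logarithms. Weighted ERM cannot beat $\min\{r,m^{-1/p}\}$ by more than logarithmic factors. The two samples together are thus worth more than the better of them.

## 6 Conclusion

We have characterized, up to logarithms, what total variation and KL bounds are worth to a client under the absolute loss, and what KL bounds are worth under the 0–1 loss with a known marginal. The answer is the water-filling rule applied once per scale. It remains open to find efficient implementations, to prove matching bounds for curved losses such as the square loss, and to detect partners when sample sizes are unequal.

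# A Proof of Theorem 1 and Corollary 1

Both bounds use the following lemma.

**Lemma 2.** *Let $\gamma=1/k$ for an integer $k\ge2$. Let the members of $V\subseteq\mathcal H$ pairwise differ by at least $5\gamma$ somewhere on a set of $n$ points. Then there are $d$ of these points, $x_1,\dots,x_d$, and intervals $[u_e,v_e]\subseteq[0,1]$ of length at least $5\gamma$, such that:*

1. *For every $\sigma\in\{\pm1\}^d$, some $h_\sigma\in V$ has $h_\sigma(x_e)\in[v_e-\gamma,v_e]$ when $\sigma_e=1$, and $h_\sigma(x_e)\in[u_e,u_e+\gamma]$ when $\sigma_e=-1$.*
2. *$\log_2|V|\le d\log_2^2(3nk^2)$.*

*In particular, $d\le\min\{n,\mathrm{fat}(\gamma)\}$.*

*Proof.* Replace each value by the index of a cell $[a/k,(a+1)/k]$ containing it. Any two members of $V$ have indices at least 4 apart at some point, so $V$ is finite. A *pattern* is a set of points with two indices, at least 4 apart, attached to each point. It is *realized* if every choice between the attached indices occurs in $V$. Let $t(V)$ count the realized patterns, including the empty one, and put $B=3nk^2$.

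Suppose $|V|\ge2$. Form at least $|V|/3$ disjoint pairs. At least $|V|/B$ of them are separated at the same point $x$ by the same two indices. Let $V'$ and $V''$ consist of the members taking these two indices at $x$. Neither realizes a pattern involving $x$, and a pattern realized by both extends by $x$ to a pattern realized by $V$. Hence $t(V)\ge t(V')+t(V'')$, and induction gives $t(V)\ge|V|^{1/\log_2B}$.

If the largest realized pattern has $d$ points, then $t(V)\le B^d$. That pattern proves the lemma. $\square$

By (2) and nondegeneracy, the scale $s=1/4$ alone gives $\Psi_i\ge1/(4\sqrt M)$.

**Upper bound.** It suffices to assume (TV). Put $d_t=\min\{M,\mathrm{fat}(2^{-t-1})\}\ge1$ and $\Lambda_t=C_1d_t\log^2M$, with $C_1$ a large constant. By Lemma 2, an $s_t$-separated family on at most $M$ points has log-cardinality at most $Cd_t\log^2M$. Thus $D_t\le\Lambda_t$, and (2) gives
$$s_t\,\zeta_i(\Lambda_t)\le C\Psi_i\log M.\tag{3}$$

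*The nets generalize.* Let $B_t(h)=\{x:|h(x)-\pi_th(x)|>5s_t\}$. We claim that, with probability at least $1-1/(2M^2)$,
$$\sum_jm_j\mathcal D_j(B_t(h))\le\Lambda_t\quad\text{for all }t\text{ and }h.\tag{4}$$
Fix $t$, and draw an independent ghost copy of the first parts. Suppose (4) fails at $h$. The number of ghost points in $B_t(h)$ then has mean at least $\Lambda_t/3\ge8$. By Chebyshev's inequality it is at least $\Lambda_t/6$ with probability at least $1/2$.

Take a maximal $s_t$-separated family $W$ on the union of the two samples, and approximate $h$ and $\pi_th$ there by $g,g'\in W$. Then $|g-g'|\le3s_t$ on the real sample, and $|g-g'|>3s_t$ on at least $\Lambda_t/6$ ghost points. Swap each example with its ghost independently with probability $1/2$. For fixed $g,g'$, this configuration has probability at most $2^{-\Lambda_t/6}$. The failure probability at level $t$ is therefore at most $2e^{2Cd_t\log^2M}2^{-\Lambda_t/6}$. A union bound over $t$ proves (4).

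Let $B=B_t(h)$. For any $\boldsymbol\alpha\in\Delta^N$, (TV), Cauchy–Schwarz and (4) give
$$\mathcal D_i(B)\le\sum_j\alpha_j\rho_{ij}+\sum_j\alpha_j\mathcal D_j(B)\le\sum_j\alpha_j\rho_{ij}+\Big(\Lambda_t\sum_j\alpha_j^2/m_j\Big)^{1/2}.$$
By Lemma 1, $\mathcal D_i(B_t(h))\le\zeta_i(\Lambda_t)$.

*The chain approximates the loss.* Fix $(x,y)$, and let $u$ be the first level with $x\in B_u(h)$. No clipping occurs before level $u$. Hence $\sum_{t<u}\varphi_t^h(x,y)$ is within $5s_{u-1}=10s_u$ of $l(h(x),y)$; this also holds for $u=1$. The remaining terms total at most $30s_u$ in absolute value. If there is no such $u$, the full sum is within $5s_T$ of the loss. Therefore
$$\Big|\mathcal L_i(h)-\sum_t\mathcal D_i\varphi_t^h\Big|\le5s_T+40\sum_ts_t\zeta_i(\Lambda_t).\tag{5}$$

*The links are well estimated.* Condition on the first parts, and write $\boldsymbol\alpha=\boldsymbol\alpha^{i,D_t}$. Each $\varphi\in\Phi_t$ takes values in an interval of length $30s_t$. The bias of $\hat\mu_t(\varphi)$ is thus at most $30s_t\sum_j\alpha_j\rho_{ij}$. By Hoeffding's inequality, its deviation from its mean exceeds $Cs_t(D_t\sum_j\alpha_j^2/m_j)^{1/2}$ with probability at most $2e^{-D_t}$. The total error never exceeds $30s_t$. By Lemma 1, with probability at least $1-2T/M^4\ge1-1/(2M^2)$,
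$$|\hat\mu_t(\varphi)-\mathcal D_i\varphi|\le Cs_t\zeta_i(D_t)\quad\text{for all }t\text{ and }\varphi\in\Phi_t.\tag{6}$$

Since $s_T\le10\Psi_i$, equations (3), (5) and (6) show that the objective in step 5 is uniformly within $C\Psi_i\log^2M$ of $\mathcal L_i$. Its minimizer has at most twice this excess risk. A union bound covers all clients. The bound in expectation follows because $1/M\le4\Psi_i$.

**Lower bound.** It suffices to treat $s\in[1/(4\sqrt M),1/4]$. Let $n=\min\{M,\mathrm{fat}(s)\}$. A shattered set of size $n$ supplies $2^n$ hypotheses that are pairwise $2s$ apart. Apply Lemma 2 with $k=\lceil5/(2s)\rceil$. Then $\gamma\ge s/3$ and $n\le Cd\log^2M$. Since $\zeta_i(M)=1$, (2) gives
$$\zeta_i(\mathrm{fat}(s))=\zeta_i(n)\le C\zeta_i(d)\log M.\tag{7}$$

Let $b_j=(\zeta_i(d)-\rho_{ij})_+/4$, and draw $\sigma$ uniformly from $\{\pm1\}^d$. Under $\mathcal D_j$, the input is uniform on $x_1,\dots,x_d$. The label at $x_e$ is $v_e$ with probability $(1+b_j\sigma_e)/2$, and $u_e$ otherwise. The triangle inequality gives $|b_j-b_{j'}|\le\rho_{jj'}/4$. So
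$$\mathrm{KL}(\mathcal D_j\|\mathcal D_{j'})\le\frac{(b_j-b_{j'})^2}{1-b_{j'}^2}\le\rho_{jj'}^2,$$
and (KL) holds.

Flipping one sign $\sigma_e$ changes the law of all the data by KL divergence at most $(3/d)\sum_jm_jb_j^2\le3/16$, using (1). The change in total variation is therefore less than $0.31$.

Put $w_e=v_e-u_e$. Clipping a prediction at $x_e$ to $[u_e,v_e]$ cannot increase its loss. A prediction $a$ in this interval has expected loss
$$\frac{w_e}2-b_i\sigma_e\Big(a-\frac{u_e+v_e}2\Big)$$
under $\mathcal D_i$. For $h_\sigma$, the subtracted term is at least $b_i(w_e/2-\gamma)\ge0.3\,b_iw_e$. For any learner, its expectation is at most $0.31\,b_iw_e/2$, by the total variation bound. The expected excess risk is thus at least $0.14\,b_i\cdot5\gamma\ge cs\,\zeta_i(d)$. Now apply (7) and take the supremum over $s$. $\square$

**Proof of Corollary 1.** A lone client with $n$ examples has water level $\min\{1,\sqrt{D/n}\}$. Put $\psi(n)=\sup_{s\le1/4}s\min\{1,\sqrt{\mathrm{fat}(s)/n}\}$. Theorem 1 gives $c\psi(n)/\log M\le R(n)\le C\psi(n)\log^2M$ for $2\le n\le M$. For $D\ge1$,
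$$\zeta_i(D)/\sqrt2\le\max_{2\le n\le M}\min\{1,\sqrt{D/n}\}\,\zeta_i(n)\le\zeta_i(D)$$
whenever $D$ is an integer or infinite. The right inequality follows from (2) and monotonicity. For the left, take the $n\in[2,M]$ nearest to $D$. Hence $\max_n\psi(n)\zeta_i(n)$ is within a factor $\sqrt2$ of $\Psi_i$, and a second use of Theorem 1 finishes the proof. $\square$

# B Proof of Theorem 2

The scale $s=1/2$ alone gives $\Psi_i^\mu\ge1/(4\sqrt M)$.

**Upper bound.** Put $s_t=2^{-t}$, $D_t=2E(s_t)+4\log M$ and $z_t=\zeta_i(D_t)$. Since $E(s_t)\ge\log2$ for $t\ge1$, (2) gives
$$s_t\min\{s_t,z_t\}\le C\Psi_i^\mu\sqrt{\log M}.\tag{8}$$
Let $u\ge1$ be the first level with $z_u>s_u$. By (2), $u\le\lceil\log_2M\rceil$.

For $1\le t<u$, a maximal packing provides maps $\pi_t$ with at most $e^{E(s_t)}$ values and $\mu(h\ne\pi_th)\le s_t^2$. Let $\pi_0h$ be one fixed hypothesis. The links $\varphi=l(\pi_th(x),y)-l(\pi_{t-1}h(x),y)$ number at most $e^{2E(s_t)}$. They satisfy $|\varphi|\le1$ and $\mathcal D_i\varphi^2\le5s_t^2$. Estimate their means from the full samples with weights $\boldsymbol\alpha=\boldsymbol\alpha^{i,D_t}$.

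Let $f_j$ be the square root of the density of $\mathcal D_j$ with respect to a common measure. Squared Hellinger distance is at most KL divergence, so $\|f_i-f_j\|_2\le\sqrt2\rho_{ij}$. If $\alpha_j>0$, then $\rho_{ij}<z_t\le s_t$. Hence $\|\varphi f_j\|_2\le(\sqrt5+\sqrt2)s_t\le4s_t$, and
$$|\mathcal D_i\varphi-\mathcal D_j\varphi|\le\|f_i-f_j\|_2\,\|\varphi(f_i+f_j)\|_2\le12s_tz_t.$$

By Lemma 1, the estimate has variance at most $16s_t^2z_t^2/D_t$. By (1), $\sum_jm_j(z_t-\rho_{ij})_+\ge D_t/z_t$, so each example has weight $\alpha_j/m_j\le z_t^2/D_t$. Bernstein's inequality bounds the deviation by $C(s_tz_t+z_t^2)\le2Cs_tz_t$, except with probability $2e^{-D_t}$. With probability at least $1-1/M$, this holds for all links at all levels $t<u$.

Finally, $|\mathcal L_i(h)-\mathcal L_i(\pi_{u-1}h)|\le4s_u^2=4s_u\min\{s_u,z_u\}$. The summed link estimates therefore approximate $\mathcal L_i(h)-\mathcal L_i(\pi_0h)$ uniformly within $C\sum_{t\le u}s_t\min\{s_t,z_t\}$. Minimize this sum of estimates and apply (8).

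**Lower bound.** It suffices to treat $s$ with $s^2\ge1/(4\sqrt M)$. Use the metric $\sqrt{\mu(h\ne h')}$, and call a set an $r$-packing if its pairwise distances exceed $r$. Take a finite $s$-packing $W_0$ with $\log|W_0|\ge\min\{E(s),M\}$. Let $W_{k+1}$ be a maximal $2^{k+1}s$-packing inside $W_k$. After $K=\lceil\log_2(1/s)\rceil\le C\log M$ steps, one point remains.

For some $k<K$ we have $|W_k|/|W_{k+1}|\ge|W_0|^{1/K}$. Put $r=2^ks$. By pigeonhole, some ball of radius $2r$ about a hypothesis $h_0$ contains an $r$-packing $V$ with
$$D:=\log|V|\ge\max\big\{\log2,\ \min\{E(s),M\}/K\big\}.$$

Use labels $\pm1$. Put $z=\zeta_i(D)$, $\lambda_j=(1-\rho_{ij}/z)_+$ and $\beta=\min\{1,z/r\}/20$. For $h\in V$, give every client the marginal $\mu$, and give $C_j$ the regression function
$$\mathbb E[y\mid x]=\beta\big((1-\lambda_j)h_0(x)+\lambda_jh(x)\big).$$
Two signs with means $a,a'\in[-1/2,1/2]$ have KL divergence at most $2(a-a')^2$. The divergence between clients $j$ and $j'$ is therefore at most $32\beta^2r^2\rho_{jj'}^2/z^2\le\rho_{jj'}^2$, so (KL) holds.

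By (1), the divergence between the laws of all the data under $h,h'\in V$ is at most $64\beta^2r^2\sum_jm_j\lambda_j^2\le0.16D$. Fano's inequality, or Pinsker's when $|V|=2$, shows that any rule misidentifies a uniformly random $h$ with probability at least $1/5$.

A predictor $f$ has excess risk $\beta\mu(f\ne h)$ on $C_i$. This is at least $\beta r^2/2$ whenever decoding $f$ to its nearest member of $V$ fails. Hence $\mathcal R_i^\mu\ge cr\min\{r,\zeta_i(D)\}$. Since $r\ge s$ and $\zeta_i(E(s))\le\sqrt K\zeta_i(D)$, the theorem follows. $\square$

# C Proof of Theorem 3

Put $b=\sum_j\alpha_j\rho_{ij}$ and $n=M_i(2b)$. We give one instance with risk at least $c_pb$ and another with risk at least $c_pn^{-1/p}/\log^2M$. The worse of the two proves the theorem. All labels lie in $\{0,1\}$, and each example of $C_j$ has weight $\alpha_j/m_j$.

**Bias.** Assume $b>0$. In the classification problem let $x_0=1$, and give all other points the label 0. In the regression problem put all the mass on one point $x_0$. In both cases $x_0$ has mass at least $c_p$. Let $C_j$ label $x_0$ by 1 with probability $\frac12+\frac14(\frac b2-\rho_{ij})$. These probabilities lie in $[1/4,5/8]$ and differ by at most $\rho_{jk}/4$, so (KL) holds.

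Let $S$ be the weight of label 1 at $x_0$ minus the weight of label 0 there. Then $\mathbb ES<0$. The summands of $S$ are independent, with kurtosis bounded in terms of $p$. So $X=S-\mathbb ES$ satisfies $\mathbb EX^4\le\kappa_p(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/\kappa_p)^{1/2}$, while $\mathbb E|X|/2=\mathbb E(-X)_+\le(\Pr[X<0]\,\mathbb EX^2)^{1/2}$. Thus $\Pr[S<0]\ge1/(4\kappa_p)$. On this event ERM predicts 0 at $x_0$, and its excess risk is at least $c_pb$.

**Noise.** By Markov's inequality, the $n$ examples within distance $2b$ carry weight at least $1/2$. Let $H_n$ be the $n$-th harmonic number. For some $k\le n$, the $k$ heaviest examples each have weight at least $\omega:=1/(2kH_n)$. Otherwise the $n$ heaviest would total less than $1/2$.

Give all clients the same distribution. It will have a set $G$ of atoms, each of mass at most $\omega/2$ and each labeled 1 with probability $1/4$. Call an atom of $G$ *flipped* if label 1 outweighs label 0 there.

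Each of the $k$ heavy examples lands in $G$ with label 1 with probability $\Pr[G]/4$. Given this, Markov's inequality shows that the other examples at its atom weigh less than $\omega$ with probability at least $1/2$. The atom is then flipped and contains no other heavy example. So the expected number of flipped atoms is at least $k\Pr[G]/8$.

*Classification.* Label every point 1 with probability $1/4$. Let $x_1$ be the first point of mass at most $\omega/2$, and let $G=\{x_1,\dots,2x_1\}$. Then $\Pr[G]\ge c_p\omega^{1/p}$, and each flipped atom adds at least $c_p\omega$ to the excess risk.

*Regression.* Let $G$ consist of $g=\lceil1/\omega\rceil$ points, at least $3s$ from each other and from the boundary of the cube, with $s\ge c_pg^{-1/p}$. Give each $x\in G$ mass $1/(2g)$. Fix a unit vector $v$. Give each of $x\pm sv$ mass $1/(4g)$, with label 1 with probability $3/4$. Up to an additive constant, the risk is
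$$-\frac1{8g}\sum_{x\in G}\delta_x(h),\qquad\delta_x(h)=h(x+sv)+h(x-sv)-2h(x)\le2s.$$
The hypothesis $\min\{1,\mathrm{dist}(\cdot,G)\}$ has $\delta_x=2s$ for every $x\in G$.

Let $h$ be an empirical minimizer and let $x$ be flipped. Then either $h(x)=1$, or $h(x)=h(x')+\|x-x'\|$ for another support point $x'$. Otherwise we could raise $h(x)$ and extend from the support to a member of $\mathcal H$ with smaller empirical risk. In the first case $\delta_x(h)\le0$. In the second, $\|x-x'\|\ge s$ and
$$\delta_x(h)\le\|x+sv-x'\|+\|x-sv-x'\|-2\|x-x'\|\le2\sqrt{\|x-x'\|^2+s^2}-2\|x-x'\|\le s.$$
Each flipped atom thus adds at least $s/(8g)\ge c_p\omega^{1+1/p}$ to the excess risk, and $\Pr[G]=1/2$.

In both problems, the expected excess risk is at least $c_pk\omega^{1+1/p}\ge c_p'n^{-1/p}/\log^2M$. $\square$

# D Proof of Theorem 4

We may assume $m\ge C\log^2M$, since otherwise any model satisfies the bound. Every fold then has at least $cm/\log M$ examples.

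**Lemma 3.** *Let $\Phi$ be a fixed finite family of $[0,1]$-valued functions. With probability at least $1-M^{-4}$, Algorithm 2 estimates every $\mathcal D_i\varphi$ within $C(\zeta_i(D)+\log M/\sqrt m)$.*

*Proof.* Write $\theta_j(\varphi)=\mathcal D_j\varphi$, and let $\theta_A$ be its average over $j\in A$. For large $C_0$, the following two statements hold for all $n$ with probability at least $1-M^{-4}$.

(a) We have $|\hat\theta_A(\varphi)-\theta_A(\varphi)|\le\eta_n$ for all $\varphi$ and all $A$ with $|A|\ge n/4$. This follows from Hoeffding's inequality and a union bound over the at most $|\Phi|N^a$ pairs $(\varphi,A)$ with $|A|=a$.

(b) Every fold mean read in run $n$ is within $\eta_n$ of the corresponding $\theta_j(\varphi)$. A second fold is read once in a run, for a function chosen independently of it. The first fold of $C_j$ affects the run only by exceeding a threshold, and it is not read again in that run afterwards. Condition on all other data. Each function evaluated on this fold is then among the at most $N+1$ functions that would be evaluated if the threshold were never exceeded. That list is independent of the fold. Hoeffding's inequality and a union bound over $\mathrm{poly}(M)$ means give (b).

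Call $n$ *admissible* if there is a set $B$ of $n$ clients with $\rho_{ij}\le\eta_n$. Since $\eta_n$ decreases, the admissible values form an initial segment containing 1. Fix an admissible $n$, and write $\eta=\eta_n$. We omit the argument $\varphi$.

In step 3, $|\theta_i-\mu_n|\le8\eta$. Every $j\in B$ thus has a fold mean within $10\eta$ of $\mu_n$, and is not deleted. By (a), some $j\in A$ has $|\theta_j-\mu_n|>11\eta$, and by (b) that client is deleted. So a round ends within $N+1$ searches.

In step 4, every member of $B$ stays in $P$. Also $|\theta_i-\mu_n|>6\eta$; by symmetry assume $\theta_i>\mu_n+6\eta$. Each survivor has $|\theta_j-\theta_i|\le5\eta$, and hence $\theta_j>\mu_n+\eta$. Suppose more than $3|P|/4$ clients survive. Since $\mu_n$ is a median, more than $|P|/4\ge n/4$ of them have $\hat\theta_j\le\mu_n$, which contradicts (a). So $|P|$ shrinks by a factor of at least $4/3$, and the run returns within $Q$ rounds.

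On return, $B\subseteq U$, so $|\hat\theta_B-\mu_n|\le12\eta$ for all $\varphi$. Therefore $|\theta_i-\mu_n|\le14\eta$. All admissible intervals contain $\theta_i$, so the final estimate has error at most $28\eta_n$ for every admissible $n$.

It remains to find a good admissible $n$. Let $z$ solve (1), and put $n=\lceil D/(mz^2)\rceil$. Each term of (1) is at most $mz^2$, so at least $n$ clients have $\rho_{ij}<z$. The term $j=i$ gives $D\ge mz^2$, so $z/\sqrt2\le\sqrt{D/(nm)}\le z$. For $C_0\ge2$, this $n$ is admissible, and $\eta_n\le C_0(z+\log M/\sqrt m)$. The error is also at most 1, which proves the lemma. $\square$

Condition on the first parts, and apply Lemma 3 to each rescaled $\Phi_t$. It replaces (6) by the bound $Cs_t(\zeta_i(D_t)+\log M/\sqrt m)$. Equations (3)–(5) are unchanged, because steps 1–3 of Algorithm 1 do not use $\rho$. Since $\sum_ts_t\le5/2$, summing over levels and taking a union bound over levels and clients proves Theorem 4. $\square$

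**The additive term is necessary.** Put all the mass on a point where $\mathcal H$ takes two values $u<v$ with $v-u\ge1/2$. Let the label be $v$ with probability $(1\pm\beta)/2$ and $u$ otherwise, where $\beta=1/(4\sqrt m)$. Give each sign to a fixed half of the other clients, and draw the sign of $C_i$ at random. Only the $m$ examples of $C_i$ carry information about this sign. The calculation in the lower bound of Appendix A shows that any learner without side information has expected excess risk at least $c/\sqrt m$. Yet $C_i$ has at least $\lfloor(N-1)/2\rfloor$ partners at distance zero. So $\Psi_i\log^2M\to0$ as $N\to\infty$ whenever $\mathrm{fat}(s)$ grows at most polynomially in $1/s$.
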